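# How many facets can a shaped partition polytope have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of all partitions of $n$ elements into $p$ parts whose vector of part sizes lies in a given set $\Lambda$. For fixed $p$ it has at most $\binom{h+p-2}{p-1}^n(n+1)^{O(h)}$ facets, where $h$ is the Helly number of $\Lambda$. For fixed $p\ge3$, and $n$ large in terms of $p$ and $h$, the base of this exponential is asymptotically best possible as $h$ grows. For convex $\Lambda$, and $n$ large in terms of $p$, the maximum number of facets is $(\Theta(2^p/p))^{(p-1)n}$. Without convexity, the maximum for three parts is already $(\Theta(n^{2/3}))^{2n}$.

## 1. Facets of shaped partition polytopes

A shaped partition polytope encodes the ways of dividing $n$ elements into $p$ parts under restrictions on the sizes of the parts. Hwang et al. [11] described it by inequalities under a total unimodularity hypothesis on the restrictions, and so solved the associated linear optimization problem. They also showed that convexity of the restrictions is not enough: in an example with $n=p=4$, their relaxation has 16 facets and the polytope has 24. This article asks how many facets there can be in general, and which property of the restrictions governs their number. We begin with some notation.

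Let $p\ge2$ and $d:=p-1$. A *partition* $\pi=(\pi_1,\dots,\pi_p)$ of $[n]:=\{1,\dots,n\}$ is ordered and may have empty parts. Its *shape* $|\pi|:=(|\pi_1|,\dots,|\pi_p|)$ lies in the set $\mathbb N^p_n$ of nonnegative integer $p$-vectors with sum $n$. The $n\times p$ matrix $I^\pi$ has entry 1 in position $(i,j)$ if $i\in\pi_j$, and 0 otherwise. A nonempty set $\Lambda\subseteq\mathbb N^p_n$ is a *shape set*, and it is *convex* if $\Lambda=\mathbb N^p_n\cap\operatorname{conv}(\Lambda)$. We write $f(\Lambda)$ for the number of facets of the *shaped partition polytope*
$$P^\Lambda:=\operatorname{conv}\{I^\pi:|\pi|\in\Lambda\},$$
whose dimension is at most $dn$. Subscripts on $O$ and $\Theta$ show what the implied constants may depend on. The relevant parameter turns out to be the following one (cf. [9]).

**Helly number** The *Helly number* $h(\Lambda)$ is the least $h$ such that every finite cover of $\Lambda$ by closed half-spaces has a subcover with at most $h$ members.

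For two parts, $P^\Lambda$ is completely understood. Jeroslow [13] treated parity restrictions, and Grötschel [8] gave a nonredundant description for every $\Lambda$. For any fixed number of parts, Hwang et al. [10] bounded the number of vertices of the projections given by a fixed number of attributes. Köppe et al. [14] obtained extended descriptions for the related binary programs with a fixed number of distinct columns. Among all $0/1$-polytopes of dimension $D$, the maximum number of facets is $O((D-2)!)$ [7]. It is superexponential by a theorem of Bárány and Pór [1], and Castillo and Ferroni [3] recently proved the lower bound $(D-\lceil2\log_2D\rceil-1)!$ for $D\ge10$.

In Theorem 1 we bound $f(\Lambda)$ in terms of $h(\Lambda)$. We also show that every facet has a coefficient matrix whose number of distinct rows is bounded in terms of $p$ and $h(\Lambda)$ alone. Together with the constructions of Theorems 2–4, this yields:

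**Corollary 1.**

1. *Let $p\ge3$, and let $n$ be large in terms of $p$ and $m$. The maximum of $f(\Lambda)^{1/n}$ over sets of at most $m$ shapes is*
$$\bigl(1+O_p(m^{-1/2})\bigr)\,\frac{m^d}{d!}.$$
*The same holds for the maximum over shape sets of Helly number at most $m$.*
2. *There are absolute constants $c,C>0$ such that, for $p\ge2$ and $n$ large in terms of $p$, the maximum of $f(\Lambda)^{1/(dn)}$ over convex shape sets lies between $c\,2^p/p$ and $C\,2^p/p$.*
3. *For fixed $p$ and $n\to\infty$, the maximum of $f(\Lambda)^{1/(dn)}$ over all shape sets is $\Theta(n^{2/3})$ if $p=3$, and $\Theta_p(n)$ if $p\ge5$. If $p=4$, it is $O(n)$ and $\Omega(n/\log^{2/3}n)$.*

Thus, although convexity does not make the relaxation of [11] exact, it keeps the number of facets singly exponential for fixed $p$. Without it, five parts suffice to come within an exponential factor of the maximum for all $0/1$-polytopes of dimension $dn$. Two questions are left open.

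- Can the logarithmic factor for four parts be removed?
- Can the constants in part 2 be taken arbitrarily close to each other when $p$ is large?

## 2. Prices and the upper bound

We first estimate the Helly number in the three settings of Corollary 1.

**Proposition 1.** *Every shape set satisfies $h(\Lambda)\le|\Lambda|$. If $\Lambda$ is convex then $h(\Lambda)\le2^d$. If $p=3$ then $h(\Lambda)=O(n^{2/3})$.*

**Proof.** In a minimal cover, each half-space contains a shape that lies in no other. These shapes are distinct, and each is a vertex of their convex hull. This gives the first claim. It also gives the third, since a convex lattice polygon in $[0,n]^2$ has $O(n^{2/3})$ vertices [12].

Doignon's theorem [5] says that if finitely many convex sets in $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have none. For the second claim, apply it in the hyperplane $\mathbf 1^{\mathrm T}\lambda=n$ to $\operatorname{conv}(\Lambda)$ and the complements of the half-spaces. □

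For a matrix $W\in\mathbb R^{n\times p}$ with rows $W_i$ and a *price* $y\in\mathbb R^p$, put $\varphi_W(y):=\sum_i\max_j(W_{ij}-y_j)$. Every partition satisfies
$$\langle W,I^\pi\rangle\le\varphi_W(y)+y^{\mathrm T}|\pi|.\tag{1}$$
Equality holds exactly when each element $i$ lies in a part $j$ maximizing $W_{ij}-y_j$. We call such a part *preferred* by $i$ at $y$. By duality and integrality for the transportation problem, every shape has a partition and a price attaining equality.

Prices $y^1,\dots,y^h$ *certify* the inequality $\langle W,X\rangle\le b$ if each $\lambda\in\Lambda$ satisfies $\varphi_W(y^k)+(y^k)^{\mathrm T}\lambda\le b$ for some $k$. A certified inequality is valid for $P^\Lambda$. Conversely, every valid inequality is certified by $h(\Lambda)$ prices: take one optimal price for each shape and pass to a subcover, repeating prices if necessary. Helly numbers are used in this way for optimality certificates by Basu et al. [2].

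Given the prices and a vector $w\in\mathbb R^p$, let $G(w)$ be the bipartite graph on the $h$ prices and the $p$ parts in which $k$ is adjacent to the maximizers $j$ of $w_j-y^k_j$. The *cycle forms* are the alternating sums of the entries $y^k_j$ along the cycles of $K_{h,p}$. The next statement is familiar from tropical convexity [4].

**Proposition 2.** *For given prices, at most $\binom{h+d-1}{d}$ distinct graphs $G(w)$ are connected. Each determines $w$ up to adding a multiple of $\mathbf 1$. The set of these graphs depends only on the signs of the cycle forms.*

**Proof.** Give the vertex $(k,j)$ of the product of simplices $\Delta_{h-1}\times\Delta_d$ the height $y^k_j$. With $u_k:=\max_j(w_j-y^k_j)$, the affine function $(k,j)\mapsto w_j-u_k$ is at most the height, with equality exactly on $G(w)$. So $G(w)$ is a cell of the induced regular subdivision, and it is full-dimensional when the graph is connected. The product has normalized volume $\binom{h+d-1}{d}$, which bounds the number of such cells.

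For a spanning tree of $K_{h,p}$, the equations $w_j-y_j^k=u_k$ on its edges determine $(w,u)$ up to a common constant. For any other edge, $u_k-w_j+y_j^k$ is then a cycle form. The signs of these forms decide whether the tree lies in some $G(w)$, and if so they determine that graph. □

**Example 1.** Let $p=2$, let $\Lambda$ consist of the shapes with $\lambda_1$ even, and let $J\subseteq[n]$ have odd size. The parity inequality $\sum_{i\in J}X_{i1}-\sum_{i\notin J}X_{i1}\le|J|-1$ is certified by $(1,0)$ and $(-1,0)$, for which (1) gives the bounds $\lambda_1$ and $2|J|-\lambda_1$. Its two kinds of rows give the two connected graphs allowed by Proposition 2.

In general, only a few rows of a facet need have disconnected graphs.

**Lemma 1.** *Let $h=h(\Lambda)$. Every facet $F$ of $P^\Lambda$ is defined by an inequality $\langle W,X\rangle\le b$, certified by $h$ prices, such that $G(W_i)$ is disconnected for at most $h$ indices $i$.*

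**Proof.** Among all defining inequalities and their certificates of size $h$, choose one maximizing the total number of edges of the graphs $G(W_i)$. Suppose that $G(W_i)$ is disconnected for all $i$ in a set $J$ of size $h+1$. For $i\in J$, choose a component $C_i$ that does not contain price 1. It contains a part, since every price has a neighbor.

Let $D$ have entry $\theta_i$ in position $(i,j)$ whenever $i\in J$ and part $j$ lies in $C_i$, and zeros elsewhere. Fix $X^0\in P^\Lambda\setminus F$ and put $\beta:=\langle D,X^0\rangle$. The conditions
$$\sum_{i\in J:\ \text{price }k\,\in\, C_i}\theta_i=\beta\qquad(k=1,\dots,h)$$
are $h$ homogeneous equations in $h+1$ unknowns. Take a solution in which some $\theta_i$ is positive.

Consider the inequality $\langle W+tD,X\rangle\le b+t\beta$. As long as no graph loses an edge, $\varphi_{W+tD}(y^k)=\varphi_W(y^k)+t\beta$, so the same prices certify it. This holds for small $t$ of both signs, and therefore $\langle D,X\rangle=\beta$ on $F$. The slack at $X^0$ is positive and independent of $t$. Hence the inequality defines $F$ as long as no edge is lost.

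Now increase $t$. In a row with $\theta_i>0$, the parts of $C_i$ eventually catch up with the parts preferred at $y^1$. So there is a first $t$ at which some graph gains an edge, and no edge has been lost by then. This contradicts maximality. □

Combining Lemma 1 with Proposition 2 gives the upper bound.

**Theorem 1.** *Let $\Lambda\subseteq\mathbb N^p_n$ have Helly number $h$, and put $R:=\binom{h+d-1}{d}$. Every facet of $P^\Lambda$ is defined by an inequality whose matrix has at most $R+h$ distinct rows, and*
$$f(\Lambda)\le R^n(n+1)^{O_p(h)}.$$

**Proof.** Take the inequality of Lemma 1. Since $X\mathbf 1=\mathbf 1$ on $P^\Lambda$, we may subtract a constant from each row, adjusting $b$, so that the last column is zero. The first claim then follows from Proposition 2.

Let $\Lambda_k:=\{\lambda\in\Lambda:\varphi_W(y^k)+(y^k)^{\mathrm T}\lambda=b\}$. By (1), $I^\pi$ lies in the facet exactly when, for some $k$, we have $|\pi|\in\Lambda_k$ and every element is in a part preferred at $y^k$. So the facet is determined by the sets $\Lambda_k$ and the graphs $G(W_i)$, and it suffices to count these data. Note that $h\le|\Lambda|\le(n+1)^d$.

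Each $\Lambda_k$ is the intersection of $\Lambda$ with the affine hull of at most $p$ shapes, so these sets can be chosen in $(n+1)^{O_p(h)}$ ways. The set $J$ of rows with disconnected graphs can be chosen in at most $(n+1)^h$ ways.

Next, record the signs of the cycle forms and of the forms $(W_{ij}-y_j^k)-(W_{ij'}-y^k_{j'})$ with $i\in J$. These are $M=(2h)^{O_p(1)}$ linear forms in at most $2hp$ variables. By the standard bound on the faces of a hyperplane arrangement, they have at most $(2M+1)^{2hp}=(n+1)^{O_p(h)}$ sign patterns. A pattern determines $G(W_i)$ for $i\in J$, and by Proposition 2 it leaves at most $R$ choices for each other graph. □

## 3. Shape sets with many facets

A face of a polytope has no more facets than the polytope itself, so we may work in a face. Give each element $i$ a *list* $\Gamma_i\subseteq[p]$ containing $p$, and let $Q$ be the face of $P^\Lambda$ on which $X_{ij}=0$ for $j\notin\Gamma_i$. Elements not used in a construction have the list $\{p\}$. On $Q$, inequality (1) holds with the maxima taken over the lists.

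The entries $X_{ij}$ with $j\in\Gamma_i\setminus\{p\}$ serve as coordinates on $Q$. A matrix is *reduced* if it vanishes outside these positions. A reduced matrix $W$ is *rigid* if every reduced matrix that is constant, as a functional, on the $W$-maximal face of $Q$ is a multiple of $W$.

**Lemma 2.** *If $Q$ is nonempty and has $t\ge2$ pairwise nonproportional rigid matrices, then $f(\Lambda)\ge t$.*

**Proof.** Their maximal faces span $t$ distinct hyperplanes of the coordinate space. Hence $Q$ is full-dimensional there, and these faces are distinct facets of $Q$. □

Our first construction uses one kind of row for each simplex in the staircase triangulation of a product of two simplices.

**Theorem 2.** *Let $p\ge3$, let $K$ be large in terms of $p$, and let $n$ be large in terms of $p$ and $K$. There is a shape set $\Lambda\subseteq\mathbb N_n^p$ with*
$$|\Lambda|\le K+O_p(\sqrt K),\qquad f(\Lambda)\ge\binom{K+d-1}{d}^n n^{-O_{p,K}(1)}.$$

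**Proof.** A *type* is a nondecreasing sequence $\tau\in[K]^d$. There are $R:=\binom{K+d-1}{d}$ types. Define $t(k)\in\mathbb Z^d$ and $w^\tau\in\mathbb Z^p$ by
$$t_j(k):=(d-1)k-(K+1)(j-1),\qquad w^\tau_j-w^\tau_{j+1}=t_j(\tau_j),\qquad w^\tau_p=0.$$
Put $y^k:=w^{(k,\dots,k)}$ and $a_k(\tau):=1+|\{j:\tau_j\le k\}|$. Since $t_j(\tau_j)-t_j(k)$ has the sign of $\tau_j-k$, the maximal entries of $w^\tau-y^k$ are in positions $a_{k-1}(\tau),\dots,a_k(\tau)$. We claim that
$$\sum_\tau w^\tau_{a_k(\tau)}=0\qquad(k=0,\dots,K).\tag{2}$$

This is clear for $k=K$. The sums for $k-1$ and $k$ differ by the sum of $t_j(k)$ over all pairs $(\tau,j)$ with $\tau_j=k$. Such a pair consists of a multiset of size $j-1$ from $\{1,\dots,k\}$ and one of size $d-j$ from a disjoint copy of $\{k,\dots,K\}$. The pairs thus correspond to the multisets of size $d-1$ on $K+1$ symbols. By symmetry, the mean of $j-1$ is $(d-1)k/(K+1)$. So the difference vanishes, proving (2).

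Write $|\tau|:=\sum_j\tau_j$. Then $w_1^\tau=c_{|\tau|}$, where $c_x$ is strictly increasing in $x$, and these entries sum to zero by (2). Consequently
$$e_x:=\sum_{|\tau|>x}w_1^\tau+\sum_{|\tau|\ge x}w_1^\tau$$
is a positive integer for $x=d,\dots,dK$. Put $Z:=1+\max_xe_x$ and $L:=\lfloor(n-Z)/(2R)\rfloor$.

Take $2L$ elements of each type $\tau$, with list $[p]$ and row $w^\tau$. Take also $Z$ *slack* elements, with list $\{2,p\}$ and weight $L$ in part 2. This defines a reduced matrix $W$. Put $b:=ZL$, $q:=\lceil\sqrt K\rceil$ and $\kappa:=q+d$. The set $\Lambda$ consists of three groups of shapes.

(i) For $k\in[K]$, include the shape of the following partition $\pi^k$. It puts $L$ elements of type $\tau$ in part $a_{k-1}(\tau)$, the other $L$ in part $a_k(\tau)$, and all slack elements in part 2. By (2) its value is $b$. For large $L$, every element is in a part preferred at $y^k$.

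(ii) For $k\le\kappa+1$ and for $k>K-\kappa$, include $|\pi^k|+v$, where $v$ runs over a fixed integer basis of $\{v:\mathbf 1^{\mathrm T}v=(y^k)^{\mathrm T}v=0\}$. The pairs $\{a_{k-1}(\tau),a_k(\tau)\}$ contain a spanning star on $[p]$: use the types $(k,\dots,k,K,\dots,K)$ if $k<K$, and $(1,\dots,1,K,\dots,K)$ if $k=K$. For large $L$, moving elements along this star changes the shape by any fixed integer vector of sum zero and keeps all elements in preferred parts. So these shapes also have maximum value $b$.

(iii) For $d\le x\le dK$ with $x\equiv0$ or $1\pmod q$, include the shape of the following partition $\rho^x$. Types with $|\tau|>x$ go to part 1, types with $|\tau|<x$ go to part $p$, and each type with $|\tau|=x$ is split equally between the two. Exactly $e_x$ slack elements go to part $p$, and the others to part 2. The value is $Le_x+(Z-e_x)L=b$. For large $L$, every element is in a part preferred at $(c_x,L,\dots,L,0)$.

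There are $K+O_p(\sqrt K)$ shapes, and by (1) the maximum of $W$ over $Q$ is $b$. To prove that $W$ is rigid, let $W'$ be a reduced matrix that is constant on the maximal face.

The optimal partitions of shape $|\pi^k|$ are the vertices of a face of a transportation polytope. Each pair $(i,j)$ with $j$ preferred by $i$ at $y^k$ occurs in one of them: move $i$ to $j$, and restore the shape along the star using other elements. The affine hull of this face therefore consists of all matrices with the given margins that are supported on these pairs. Hence, on these pairs, $W'_{ij}=u^k_i+z^k_j$ for suitable vectors $u^k,z^k$. Putting $t'_j(k):=z^k_j-z^k_{j+1}$, we obtain
$$W'_{ij}-W'_{i,j+1}=t'_j(\tau_j)\quad\text{for every element $i$ of type }\tau.\tag{3}$$
The shapes in (ii) show that $z^k$ is orthogonal to each basis vector $v$. Thus
$$t'(k)\text{ is a multiple of }t(k)\quad\text{if }k\le\kappa+1\text{ or }k>K-\kappa.\tag{4}$$
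Exchanging elements between parts 1 and $p$ of $\rho^x$ shows that $\sum_jt'_j(\tau_j)$ has a common value $c'_x$ for all types with $|\tau|=x$, whenever $x$ occurs in (iii).

For $j\in[d]$ and $1\le k<K$, consider the types with $\tau_j=k$ that remain types when $\tau_j$ is increased by one. Their sums fill the integer interval
$$I_{j,k}:=[\,j-1+k+(d-j)(k+1),\ jk+(d-j)K\,],$$
which has $1+(j-1)(k-1)+(d-j)(K-k-1)$ members. If it contains a multiple $x$ of $q$, then
$$\delta_{j,k}:=t'_j(k+1)-t'_j(k)=c'_{x+1}-c'_x.$$

Call $(j,k)$ *good* if ($j=1$ or $k\ge\kappa$) and ($j=d$ or $k\le K-\kappa$). For a good pair, $|I_{j,k}|\ge\kappa$. Increasing $k$ by one raises both endpoints, the left one by at most $d$. So consecutive good intervals share a multiple of $q$, and for each $j$ the number $\delta_{j,k}$ is constant over good pairs. For every $j$, the union of the good intervals contains $[d(\kappa+1),d(K-\kappa)]$, which contains a multiple of $q$ when $K$ is large. The constant is therefore the same for all $j$. After subtracting a multiple of $W$ from $W'$, we may assume that it is zero.

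Now $t'(k)$ is constant for $\kappa\le k\le K-\kappa$. By (4) it is a multiple of each of the independent vectors $t(\kappa)$ and $t(\kappa+1)$, so it is zero. For $k<\kappa$ we get $t'_1(k)=0\ne t_1(k)$, and for $k>K-\kappa$ we get $t'_d(k)=0\ne t_d(k)$. By (4), all $t'(k)$ vanish, and by (3), so do all rows of $W'$ that have a type. Since $0<e_x<Z$, exchanges in $\rho^x$ show that the slack elements have equal weights in $W'$. Comparing $\rho^x$ with $\pi^1$ shows that this weight is zero. Thus $W$ is rigid.

Permuting the $2LR$ typed elements preserves $Q$ and gives $(2LR)!/((2L)!)^R=R^nn^{-O_{p,K}(1)}$ distinct rigid matrices. They have the same nonzero slack rows, so they are pairwise nonproportional, and Lemma 2 applies. □

The remaining constructions permute the slopes of concave functions of cardinality. This device comes from Edmonds' greedy description of polymatroids [6], and our use of it is close in spirit to the use of hypersimplices and permutohedra in [3]. Here the same elements must serve several parts, with a separate permutation for each part.

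For $j\in[d]$, let $s_j(1)\ge\dots\ge s_j(m_j)$ be reals, and put $g_j(t):=\sum_{u\le t}s_j(u)$. A *run* of $s_j$ is a maximal integer interval $(u,v]$ on which it is constant. Let $S$ be a nonempty set of integer points of $\prod_j[0,m_j]$ on which $\sum_jg_j(\lambda_j)$ is constant. For $\lambda\in S$, let $\bar\lambda_j$ be the right end of the run containing $\lambda_j$, or 0 if $\lambda_j=0$.

Fix sets $E_j\subseteq[n]$ of size $m_j$, and put $\Gamma_i:=\{p\}\cup\{j:i\in E_j\}$. A *ranking* $\sigma$ consists of bijections $\sigma_j:[m_j]\to E_j$. It defines a reduced matrix $W^\sigma$ with entry $s_j(u)$ in position $(\sigma_j(u),j)$. The ranking is *compatible* if the $d$ sets $\sigma_j([\bar\lambda_j])$ are pairwise disjoint for each $\lambda\in S$. The shape set is $\Lambda:=\{(\lambda,n-\mathbf 1^{\mathrm T}\lambda):\lambda\in S\}$.

**Lemma 3.** *The matrix $W^\sigma$ is rigid for every compatible ranking $\sigma$, provided that the following conditions hold.*

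(a) *For each run $(u,v]$ of $s_j$ with $v-u\ge2$, some $\lambda\in S$ has $u<\lambda_j<v$.*

(b) *If sequences $s'_j$ are constant on the runs of $s_j$, and their partial sums make $\sum_jg'_j(\lambda_j)$ constant on $S$, then $(s'_1,\dots,s'_d)$ is a multiple of $(s_1,\dots,s_d)$.*

**Proof.** A partition in $Q$ whose shape comes from $\lambda\in S$ has value at most $\sum_jg_j(\lambda_j)$, and $\pi_j=\sigma_j([\lambda_j])$ attains this value. If $u<\lambda_j<v$ for a run $(u,v]$, then by compatibility the unused elements of that run are in part $p$. Exchanging a used and an unused element of the run preserves optimality. By (a), a reduced matrix that is constant on the maximal face is therefore constant on each run. By (b), it is a multiple of $W^\sigma$. □

In our applications, each $E_j$ starts with some *private* elements, which belong to no other $E_l$ and keep fixed ranks. Any remaining ranks go to a common set of *shared* elements. Some private element always has nonzero weight, so distinct matrices $W^\sigma$ are nonproportional.

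**Theorem 3.** *Let $p$ be sufficiently large, and put $r:=p-3$ and $K:=\lfloor2^{r-2}/r\rfloor$. For $n$ large in terms of $p$, there is a convex shape set $\Lambda\subseteq\mathbb N_n^p$ with $f(\Lambda)\ge K^{rn}n^{-O_p(1)}$.*

**Proof.** Give each of the parts $1,\dots,r+1$ one private element of weight 0. Give part $r+2=d$ exactly $K(K+1)$ private elements of weight 1. Take $2K\ell$ shared elements, with $\ell$ as large as possible, and add them to $E_1,\dots,E_r$. For $j\le r$, continue $s_j$ with $2\ell$ copies of $-k/\ell$ for each $k=1,\dots,K$. Then
$$g_j(1+u\ell)=-\gamma_u,\qquad\gamma_u:=\sum_{v=1}^u\lceil v/2\rceil\le K(K+1)\qquad(u\in[2K]).$$

Split $[r]$ into sets $A$ and $B$ whose sizes differ by at most one. To the indices $j\in A$, assign disjoint sets of *codes* in $\{0,1\}^B$, each code having at least two ones. For large $r$, every $j$ can receive at least $2^{|B|}/r$ codes. At least $2^{r-1}/r\ge2K$ vectors in $\{0,1\}^{[r]\setminus\{j\}}$ then extend a code of $j$. Choose distinct such vectors $x^{j,1},\dots,x^{j,2K}$. Do the same for $j\in B$, with codes in $\{0,1\}^A$.

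Let $S$ consist of $\mathbf 0$, the first $r+1$ unit vectors, and points $\lambda^{j,u}$ for $j\in[r]$ and $u\in[2K]$. The point $\lambda^{j,u}$ agrees with $x^{j,u}$ on $[r]\setminus\{j\}$, and its other coordinates are
$$\lambda_j=1+u\ell,\qquad\lambda_{r+1}=\begin{cases}0,&j\in A,\\1,&j\in B,\end{cases}\qquad\lambda_{r+2}=\gamma_u.$$
The sum $\sum_jg_j(\lambda_j)$ vanishes on $S$. The points with odd $u$ give (a). For (b), the zero and unit vectors force $s'_j(1)=0$ for $j\le r+1$. If $\theta$ is the value of $s'_{r+2}$, the points $\lambda^{j,u}$ then give $g'_j(1+u\ell)=-\theta\gamma_u$, so $s'=\theta s$.

At each point of $S$, at most one part reaches the shared elements. So all rankings of them are compatible, and Lemmas 2 and 3 give
$$f(\Lambda)\ge\left(\frac{(2K\ell)!}{((2\ell)!)^K}\right)^r=K^{rn}n^{-O_p(1)}.$$

It remains to prove convexity. Suppose that an integer point is a convex combination, with positive coefficients, of a set $S'\subseteq S$. Any coordinate that takes only the values 0 and 1 on $S'$ must be constant on $S'$. This applies to coordinate $r+1$. Assume that it is 0, the other case being symmetric. The coordinates in $B$ are then $0/1$-valued on $S'$, and hence constant.

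If they contain at most one 1, then $S'$ consists of $0/1$-vectors and is a single point. Otherwise they form a code, which determines $j\in A$. The coordinates in $A\setminus\{j\}$ are then constant too, so $u$ is determined, and again $S'$ is a single point. Hence $\Lambda$ is convex. □

Without convexity, the number of runs can grow with $n$.

**Theorem 4.** *Fix $p\ge3$. For all large $n$ there is a shape set $\Lambda\subseteq\mathbb N_n^p$ with $f(\Lambda)\ge(n/\ell)^{dn}2^{-O_p(n)}$, where $\ell=\Theta(n^{1/3})$ if $p=3$, $\ell=\Theta(\log^{2/3}n)$ if $p=4$, and $\ell=1$ if $p\ge5$.*

**Proof.** Following Jarník [12], we build convex chains from primitive vectors. At least half of the pairs in any rectangle $[\ell]\times[\ell']$ are coprime, because the reciprocal squares of the primes sum to less than $1/2$.

*Three parts.* List the coprime pairs $(\xi_k,\eta_k)\in[\ell]^2\setminus\{(1,1)\}$ by decreasing $\eta_k/\xi_k$, and put $m:=2\sum_k\xi_k=\Theta(\ell^3)$. Take $\ell$ maximal with $m+6\ell\le n$. Then $\ell=\Theta(n^{1/3})$ and $m=n-O(n^{2/3})$. The steps $2(\xi_k,-\eta_k)$ trace the graph of a convex function from $(0,m)$ to $(m,0)$. Let $S$ consist of their endpoints and midpoints.

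Among the pairs with $\xi<\eta$, the symmetry $\xi\mapsto\eta-\xi$ gives $\sum\eta=2\sum\xi$. So the chain passes through $(m/3,m/3)$, and convexity gives
$$\min(2\lambda_1+\lambda_2,\ \lambda_1+2\lambda_2)\le m\qquad(\lambda\in S).\tag{5}$$

Define positive numbers $\alpha_k,\beta_k$ by $\alpha_1=1$ and
$$\alpha_k\xi_k=\beta_k\eta_k,\qquad\alpha_{k+1}=\alpha_k\ \ (k\text{ odd}),\qquad\beta_{k+1}=\beta_k\ \ (k\text{ even}).\tag{6}$$
Let $s_1$ equal $\alpha_k$ on the horizontal range of step $k$, and let $s_2$ equal $\beta_k$ on its vertical range. Since $\alpha_k/\beta_k$ strictly decreases, $\beta$ increases after odd steps and $\alpha$ decreases after even steps. As the chain moves right and down, both $s_1$ and $s_2$ are nonincreasing, and their runs have length at most $4\ell$. By (6), $g_1(\lambda_1)+g_2(\lambda_2)$ is constant on $S$. The midpoints give (a). Any sequences as in (b) satisfy (6), so (b) holds.

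Make the first $6\ell$ ranks of each part private and the other $M:=m-6\ell$ shared. Suppose that a shared element has ranks $6\ell+u$ and $6\ell+v$. It can violate compatibility only if some $\lambda\in S$ has $\lambda_1\ge2\ell+u$ and $\lambda_2\ge2\ell+v$. By (5), this is impossible when $\min(2u+v,u+2v)>M$.

Choose the first order arbitrarily, and then choose $v$ for $u=1,\dots,M$ in turn. The sets of allowed values increase with $u$ and have size at least $\min(2u,(M+u)/2)$. Removing the $u-1$ earlier choices leaves at least $u(M+1-u)/(2M)$ values. So there are at least $(M!)^3/(2M)^M$ compatible rankings. Each matrix arises from at most $(4\ell)^{2m}$ of them, and Lemmas 2 and 3 give the bound.

*Four or more parts.* Put $q:=\lfloor n/\log n\rfloor$ and $q_j:=1+j\,d!\,q$ for $j\in[d]$. The $q_j$ are pairwise coprime. Let
$$H_j:=\prod_{l\ne j}q_l,\qquad\ell:=\lceil4(n^2/q^{d-1})^{1/3}\rceil,\qquad\ell':=\lceil8n/\ell^2\rceil.$$
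For large $n$, this $\ell$ has the stated size. Give part $j$ exactly $dq_j$ private elements of weight $1/q_j$. Their total number is $n_0=O_p(n/\log n)$.

At least $\ell\ell'/4$ coprime pairs $(\xi,\eta)\in[\ell]\times[\ell']$ have $\xi>\ell/4$, and the sum of $2\xi$ over them is at least $n$. Choose some of them so that $m:=\sum2\xi$ satisfies $n-n_0-2\ell<m\le n-n_0$. Sorted by slope, the steps $2(\xi,\eta)$ trace an increasing convex function $\gamma$ on $[0,m]$ with $\gamma(0)=0$ and
$$\gamma(m)\le4n\ell'/\ell\le64n^2/\ell^3\le q^{d-1}\le H_j.$$
Take $m$ shared elements, and continue $s_j$ so that $g_j(dq_j+t)=d-\gamma(t)/H_j$. Let $S$ consist of all integer points with $\sum_jg_j(\lambda_j)=2d-1$ and with $\lambda_j>dq_j$ for at most one $j$. All rankings of the shared elements are compatible.

The set $S$ contains $(q_1x_1,\dots,q_dx_d)$ for each permutation $x$ of $(d,d-1,0,\dots,0)$. These points give (a) for the private runs. In (b), they force $q_js'_j(1)$ to be independent of $j$.

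Next, $S$ contains a point with $\lambda_j=dq_j+t$ whenever $(t,\gamma(t))$ is an endpoint or midpoint of a step. For this we need
$$\sum_{l\ne j}\lambda_l/q_l=d-1+\gamma(t)/H_j.$$
By the Chinese remainder theorem, the equation can be solved modulo 1 with $0\le\lambda_l<q_l$. Adding a nonnegative multiple of $q_l$ to one $\lambda_l$ makes it exact. The right side is at most $d$, so $\lambda_l\le dq_l$ for all $l\ne j$. These points give the rest of (a) and (b).

Lemmas 2 and 3 now yield $f(\Lambda)\ge(m!/(2\ell)^m)^d$. Since $m=n-O_p(n/\log n)$, this is the required bound. □

It remains to assemble the statements of Section 1.

**Proof of Corollary 1.** In part 1, Theorem 1 and $h(\Lambda)\le|\Lambda|$ give the upper bound for both classes. Theorem 2, with $K=m-\lceil C_p\sqrt m\rceil$ for a suitable constant $C_p$, gives the lower bound. Both binomial coefficients are $(1+O_p(m^{-1/2}))m^d/d!$, and bounded values of $m$ are absorbed in the error term.

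In part 2, Proposition 1 allows us to apply Theorem 1 with
$$R\le\binom{2^d+d-1}{d}\le(e\,2^p/d)^d.$$
For the lower bound, the number $K$ of Theorem 3 satisfies $K^{r/d}=K^{1-2/d}\ge K/4=\Omega(2^p/p)$. The finitely many small values of $p$ are covered by decreasing $c$.

In part 3, the lower bounds are those of Theorem 4. For $p=3$, Proposition 1 and Theorem 1 give $f(\Lambda)\le(O(n^{4/3}))^n\,n^{O(n^{2/3})}$. For $p\ge4$, the bound of [7] for $0/1$-polytopes gives $f(\Lambda)^{1/(dn)}=O_p(n)$. □
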